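\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{main}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\PR}{PR}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\AR}{AR}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}

\title{Partition Rank of Tensors and an Inverse Theorem for Weyl Sums}
\author{Claude}
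\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an inverse theorem for exponential sums of arbitrary real polynomials in many variables. Let $f$ have degree $k$ in $n$ variables, and suppose that its exponential sum over $\{1,\dots,N\}^n$ has absolute value at least $N^{n-r}$. For $0<\delta\le1$ and $N$ large in terms of $n,k,r,\delta$, the leading form of $f$ then lies on a major arc of level $N^\delta$, up to $O_k(r/\delta)$ products of forms of lower degree. Each product has an integer factor with coefficients at most $N^\delta$. The number of products is independent of $n$ and optimal up to a constant factor.

The proof rests on a linear bound for a version of partition rank with bounded heights. As a further application, an integer tensor of small geometric rank has a short decomposition in which one factor of each term has small height. We also answer, up to a factor of two, a question of Kopparty, Moshkovitz and Zuiddam: for integer tensors of order $k$, the supremum of the ratio between the limsup and the liminf of the analytic rank modulo primes lies between $k/2$ and $k-1$.
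\end{abstract}

\section{Introduction}

A tensor over a finite field that is far from equidistributed must have small rank. Kopparty, Moshkovitz and Zuiddam~\cite{KMZ} introduced geometric rank in order to carry this measure of equidistribution, the analytic rank, over to characteristic zero. For a fixed integer tensor they recover the geometric rank from exponential sums modulo large primes.

The exponential sums of analytic number theory are more general. Their variables range over a box of integers, and their coefficients are real numbers that may vary with the box. There is then no fixed variety whose dimension could govern the sum. In this paper we show that small rank is nevertheless the only new source of large sums. More precisely, we:
\begin{itemize}
\item define a partition rank with bounded heights, and bound it linearly for multilinear maps with many approximate zeros in a large box,
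\item deduce a form of Weyl's inequality in which the saving can be any power of the side of the box,
\item prove a Siegel lemma for decompositions of integer tensors of small geometric rank,
\item and show that the analytic rank modulo primes can exceed the geometric rank by a factor that grows linearly with the order.
\end{itemize}
Our bounds on ranks and our exponents do not depend on the number of variables. The size from which a box counts as large does depend on it.

\subsection{Partition rank with bounded height}

A \emph{seminormed group} is an abelian group $G$ with a function $\|\cdot\|\colon G\to[0,\infty)$ such that $\|0\|=0$, $\|-a\|=\|a\|$ and $\|a+b\|\le\|a\|+\|b\|$. The main example is $(\RR/\ZZ)^n$, where $\|a\|$ is the largest distance from a coordinate of $a$ to an integer.

Let $F\colon(\ZZ^n)^d\to G$ be $d$-linear, that is, additive in each argument. Its \emph{coefficients} are its values on tuples of standard basis vectors, and $\|F\|$ is the largest seminorm of a coefficient. The \emph{height} of an integer form, matrix or polynomial map is the largest absolute value of a coefficient.

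For $Q\ge1$ and $\eps\ge0$ we define $\PR(F;Q,\eps)$ as the least $s$ for which
\[
\Bigl\|\,qF-\sum_{j=1}^s g_j(x_{I_j})\,H_j(x_{[d]\setminus I_j})\Bigr\|\le\eps .
\]
Here $q$ is an integer with $1\le q\le Q$, the sets $I_j\subseteq[d]$ are nonempty, the $g_j$ are integer multilinear forms of height at most $Q$, and the $H_j$ are multilinear with values in $G$. If $I_j=[d]$, then $H_j$ is an element of $G$.

We view a tensor $T$ of order $k$ as the $(k-1)$-linear map $F=T(x_1,\dots,x_{k-1},\cdot)$. For a rational tensor, $\PR(F;Q,0)$ is the partition rank of Naslund~\cite{Nas} once $Q$ is large enough.

\begin{example}
Let $p$ be prime and let $T=p^{-1}\sum_{j=1}^n x_{1j}\cdots x_{kj}$, taken modulo $1$. The average of $e^{2\pi iT}$ over a box whose side is a multiple of $p$ is at least $p^{-n}$. If $Q\ge p$, then the denominator $q=p$ accounts for this, and $\PR(F;Q,0)=0$. If $Q<p$, then no admissible denominator makes $T$ vanish, and product terms are needed.
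\end{example}

\subsection{Overview: bias and rank}

We first recall the settings in which large bias is known to force small rank.

\paragraph{Finite fields.}
The analytic rank of a tensor over $\FF_p$ is $\AR(T)=-\log_p\bias(T)$, where $\bias(T)$ is the probability that $T(x_1,\dots,x_{k-1},\cdot)=0$ for uniform inputs~\cite{GW}. Qualitative structure theorems go back to Green and Tao~\cite{GT09}. Janzer~\cite{Jan} and Mili\'cevi\'c~\cite{Mil} bounded partition rank by a polynomial in the analytic rank. Cohen and Moshkovitz~\cite{CM} proved a linear bound over large fields, and Chen and Ye~\cite{CY26b} recently proved a linear bound in which the field need not grow with the rank. Eberhard and Sabatini~\cite{ES} treat finite abelian groups. In all these results the inputs are uniform on a whole group.

\paragraph{Characteristic zero.}
The geometric rank $\GR(T)$ is the codimension of the variety $\{T(x_1,\dots,x_{k-1},\cdot)=0\}$ over the algebraic closure. For an integer tensor with reductions $T_p$, it equals $\liminf_p\AR(T_p)$~\cite{KMZ}. In characteristic zero it is equivalent to partition rank up to a constant factor~\cite{BL,CY26a}. For real polynomials with Gaussian inputs, Kane~\cite[Proposition~11]{Kane} derives an approximate decomposition from a gradient that is too often small. These decompositions involve no heights and no reduction modulo $1$.

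\paragraph{Weyl sums.}
For a real polynomial $f$ in $n$ variables, put
\[
S_N(f)=\sum_{x\in\{1,\dots,N\}^n}e^{2\pi if(x)} .
\]
Weyl's inequality and its multidimensional versions (see, e.g., \cite{PPW}) give rational approximations to the coefficients of $f$ when $|S_N(f)|\ge N^{n-r}$ and $r$ is a small constant. The circle method needs large $r$. Birch~\cite{Bir} and Schmidt~\cite{Sch85} reach this range for real linear combinations of \emph{fixed integer} forms, all of whose nontrivial combinations have large rank.

For arbitrary real coefficients, the closest result that we know is Schmidt's estimate for cubic polynomials~\cite{Sch82}. There a large sum yields many independent integer vectors on which the trilinear form is nearly integral. Our first theorem can be seen as a counterpart in every degree.

\subsection{Our results}

\paragraph{Weyl sums.}
Our main result describes the leading form of any real polynomial with a large exponential sum (see Section~\ref{sec:weyl}).

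\begin{main}\label{thm:weyl}
For every $k\ge2$ there is a constant $A_k$ with the following property. Let $n\ge1$, $r>0$, $0<\delta\le1$ and $N\ge N_0(n,k,r,\delta)$. Let $f\in\RR[x_1,\dots,x_n]$ have degree at most $k$, and let $f_k$ be its homogeneous part of degree $k$. If
\[
|S_N(f)|\ge N^{n-r},
\]
then there are an integer $1\le q\le N^\delta$, a number $s\le A_kr/\delta$, integer forms $g_1,\dots,g_s$ of height at most $N^\delta$, and real forms $h_1,\dots,h_s$, such that every coefficient of
\[
qf_k-\sum_{j=1}^s g_jh_j
\]
is within $N^{-k+\delta}$ of an integer. Here $1\le\deg g_j\le k-1$ and $\deg h_j=k-\deg g_j$.
\end{main}

For $r<\delta/A_k$ there are no products, and the conclusion is that of Weyl's inequality. The bound $O_k(r/\delta)$ is optimal (Theorem~\ref{thm:sharp}). The bound on the heights is what gives the statement content, since without it a single product would always suffice (Remark~\ref{rem:height}).

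\paragraph{Partition rank.}
Write $|x|$ for the maximum norm, and let
\[
Z(F;P,\eta)=\{x\in(\ZZ^n)^d: |x_1|,\dots,|x_d|\le P,\ \|F(x)\|\le\eta\}.
\]
Theorem~\ref{thm:weyl} follows from a statement about these sets of approximate zeros (see Section~\ref{sec:rank}).

\begin{main}\label{thm:rank}
For every $d\ge1$ there is a constant $C=C_d\ge1$ with the following property. Let $n\ge1$ and $r>0$, and let $P\ge P_0(n,d,r)$ be an integer. For every seminormed group $G$, every $d$-linear $F\colon(\ZZ^n)^d\to G$ and every $\eta\ge0$,
\[
|Z(F;P,\eta)|\ge P^{nd-r}\quad\Longrightarrow\quad \PR(F;P^{C},P^{C}\eta)\le Cr .
\]
\end{main}

As in \cite{CM,BL}, we obtain the decomposition from a Taylor expansion along the zero set. The use of a random zero to fix some of the arguments is familiar from the finite field proofs. The new difficulty is arithmetic. A parametrization by Cramer's rule has heights and errors like $P^{O(r)}$, which is useless for Weyl sums when $r$ is large. Moreover, $G$ has no division. Instead we use the pigeonhole principle, as in Siegel's lemma, to construct polynomial maps into the approximate zero set that have very large degree but height only $O(P)$.

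\paragraph{Geometric rank.}
Theorem~\ref{thm:rank} adds a height bound to the comparison between partition rank and geometric rank (see Section~\ref{sec:siegel}).

\begin{main}\label{thm:siegel}
Let $k\ge2$, $0<\eps\le1$ and $H\ge H_0(n,k,\eps)$. Let $T$ be an integer $n\times\dots\times n$ tensor of order $k$ and height at most $H$. Then
\[
qT=\sum_{j=1}^s g_j(x_{I_j})\,h_j(x_{[k]\setminus I_j}),\qquad 1\le q\le H^\eps,\qquad s=O_k(\GR(T)/\eps),
\]
where $\emptyset\ne I_j\subseteq[k-1]$, the $g_j$ and $h_j$ are integer multilinear forms, and each $g_j$ has height at most $H^\eps$.
\end{main}

\paragraph{Analytic rank.}
Kopparty, Moshkovitz and Zuiddam~\cite[Section~9]{KMZ} ask how far $\limsup_p\AR(T_p)$ can be from $\liminf_p\AR(T_p)=\GR(T)$. We determine this up to a factor smaller than two (see Section~\ref{sec:gap}).

\begin{main}\label{thm:gap}
For every $k\ge2$,
\[
\frac k2\ \le\ \sup_T\ \frac{\limsup_p\AR(T_p)}{\GR(T)}\ \le\ k-1,
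\]
where $T$ ranges over the nonzero integer tensors of order $k$.
\end{main}

The upper bound comes from a known interpolation argument~\cite{CY24,MZ}. Our contribution is the lower bound. It also shows that analytic rank is not bounded by a multiple of geometric rank with a constant independent of the order, which answers a question of Chen and Zhao~\cite[Section~7]{CZ}.

\subsection*{Organization of this paper}

Section~\ref{sec:basic} fixes notation. Section~\ref{sec:linear} treats dense sets of integer vectors, and Section~\ref{sec:param} constructs the polynomial maps. We combine the two in Section~\ref{sec:rank} to prove Theorem~\ref{thm:rank}. Sections~\ref{sec:weyl}, \ref{sec:siegel} and~\ref{sec:gap} contain the proofs of Theorems~\ref{thm:weyl}, \ref{thm:siegel} and~\ref{thm:gap}.

\section{Notation and basic properties}\label{sec:basic}

\paragraph{Asymptotic notation.}
In Sections~\ref{sec:linear}--\ref{sec:rank} the integer $P$ is large. The symbols $O(\cdot)$, $\ll$ and $o(1)$ refer to $P\to\infty$. They may depend on the fixed numerical parameters, such as $n$, $d$ and $r$, but never on $G$, $F$ or $\eta$. We write $[E]=\{1,\dots,E\}$, and $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $\ZZ^n$. Polynomials with coefficients in an abelian group are formal polynomials.

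\paragraph{Entropy.}
In the same sections, logarithms and Shannon entropies $\HH$ are taken to base $P$. Thus a random vector in $\ZZ^n$ of norm $O(P)$ has entropy at most $n+o(1)$. We use the chain rule, subadditivity, and the fact that conditioning does not increase entropy. We also use that $\HH(U\mid V)\le\EE\log|W(V)|$ if $U$ always lies in a finite set $W(V)$ determined by $V$.

\begin{lemma}\label{lem:basic}
Let $F,F'\colon(\ZZ^n)^d\to G$ be $d$-linear.
\begin{enumerate}
\item[(i)] $\PR(F\pm F';Q^2,2Q\eps)\le\PR(F;Q,\eps)+\PR(F';Q,\eps)$.
\item[(ii)] $\PR(F;Q^2,\eps)\le\PR(cF;Q,\eps)$ for every integer $1\le c\le Q$.
\item[(iii)] Suppose that $F(x)=\Phi(Y_1(x_{J_1}),\dots,Y_u(x_{J_u}))$. Here $\Phi\colon(\ZZ^n)^u\to G$ is $u$-linear, the sets $J_i$ are nonempty and partition $[d]$, and the $Y_i$ are multilinear maps to $\ZZ^n$ of height at most $Q$. Then $\PR(F;n^dQ^{d+1},n^dQ^d\eps)\le\PR(\Phi;Q,\eps)$.
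\end{enumerate}
\end{lemma}

\begin{proof}
For (i), multiply each decomposition by the denominator of the other and absorb this factor into the $H_j$. For (ii), replace $q$ by $cq$. For (iii), substitute the $Y_i$ into a decomposition of $\Phi$. Each $g_j$ becomes an integer multilinear form in a nonempty set of arguments. The $Y_i$ send tuples of basis vectors to vectors of norm at most $Q$, so heights and errors grow by a factor of at most $(nQ)^d$.
\end{proof}

\section{Dense sets of integer vectors}\label{sec:linear}

The following lemma is the linear case of Theorem~\ref{thm:rank}. The point is that a single small $q$ serves all basis vectors.

\begin{lemma}\label{lem:linear}
Fix integers $n,K\ge1$ and a real $\rho>0$, and let $P$ be large. Let $A\subseteq\ZZ^n$ consist of at least $P^{n-\rho}$ vectors of norm at most $KP$. Then there are an integer $1\le q\le P^2$ and a linear map
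\[
Ex=\sum_{l=1}^t g_l(x)\,w_l,\qquad t\le2\rho,\quad w_l\in\ZZ^n,
\]
with integer linear forms $g_l$ of height $O(P^4)$, such that each $q\mathbf e_j-E\mathbf e_j$ is a sum of $O(P^3)$ elements of $A-A$.
\end{lemma}

\begin{proof}
We first pass to a finite group. Let $J\subseteq[n]$ be maximal such that no two distinct elements of $A$ agree outside $J$. Then $P^{n-\rho}\le(2KP+1)^{n-|J|}$. As $|J|$ is an integer and $P$ is large, $|J|\le\rho$. By maximality, for each $j\notin J$ some $b_j\in A-A$ is supported on $J\cup\{j\}$ and has $j$th coordinate $c_j$ with $1\le c_j\le2KP$.

The $\mathbf e_i$ with $i\in J$ and the $b_j$ with $j\notin J$ generate the lattice $\Lambda=\ZZ^J\oplus\bigoplus_{j\notin J}c_j\ZZ$. Put $\Gamma=\ZZ^n/\Lambda$. A coset of $\Lambda$ contains at most $(4KP)^n/|\Gamma|$ vectors of norm at most $KP$. So the image $\bar A$ of $A$ in $\Gamma$ has size $\gg P^{-\rho}|\Gamma|$.

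Choose a maximal sequence $v_1,\dots,v_u\in\Gamma$ for which the translates
\[
\bar A+\lambda_1v_1+\dots+\lambda_uv_u\qquad(0\le\lambda_l<P)
\]
are pairwise disjoint, and let $A'$ be their union. Since $P^u|\bar A|\le|\Gamma|$, we have $u\le\rho$. By maximality, every $v\in\Gamma$ has a multiple $mv\in A'-A'$ with $1\le m<P$. Hence for some such $m$ the set
\[
B=\{v\in\Gamma: mv\in A'-A'\}
\]
has size at least $|\Gamma|/P$.

The set $B$ is symmetric and contains $0$. It generates a subgroup of index $h\le P$. Each element of this subgroup is a sum of at most $3P$ elements of $B$. Indeed, on a shortest path of length $3P$ in the Cayley graph, the translates of $B$ by every third vertex would be $P+1$ disjoint sets.

Put $q=mh$. The class of $h\mathbf e_j$ lies in the subgroup, so the class of $q\mathbf e_j$ is a sum of at most $3P$ elements of $A'-A'$. Lift each $v_l$ to a vector of norm at most $2KP$. We obtain
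\[
q\mathbf e_j=a_j+\sum_{l\le u}\lambda_{lj}v_l+z_j,
\]
where $a_j$ is a sum of at most $3P$ elements of $A-A$, $|\lambda_{lj}|\le3P^2$ and $z_j\in\Lambda$. It follows that $|z_j|\ll P^3$. Therefore
\[
z_j=\sum_{i\notin J}\mu_{ij}b_i+\sum_{i\in J}\nu_{ij}\mathbf e_i
\qquad\text{with }\mu_{ij}\ll P^3,\quad \nu_{ij}\ll P^4 .
\]
The map defined by $E\mathbf e_j=\sum_{l\le u}\lambda_{lj}v_l+\sum_{i\in J}\nu_{ij}\mathbf e_i$ has the required properties.
\end{proof}

\section{Polynomial maps into the zero set}\label{sec:param}

In this section we construct a substitute for a parametrization of the zero set. It is triangular: the $i$th argument of $F$ will be linear in a new block of parameters, with coefficients that are polynomials in the earlier blocks.

For $b\in(\ZZ^n)^d$ and $S\subseteq[d]$, let $F_{b,S}$ be the $(d-|S|)$-linear map obtained from $F$ by fixing $x_i=b_i$ for $i\in S$.

\begin{theorem}\label{thm:param}
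Fix $n,d,r$ and put $\rho=2\cdot10^dr$. There are positive integers $K,L_1,\dots,L_d$, depending only on $n,d,r$, such that the following holds for large $P$. Let $y_0$ be a single variable, let $y_i=(y_{i,0},\dots,y_{i,L_i})$ for $i\in[d]$, and write $y_{<i}=(y_0,\dots,y_{i-1})$.

If $|Z(F;P,\eta)|\ge P^{nd-r}$, then there are integer polynomial maps to $\ZZ^n$ of degree $O(1)$ and height $O(P)$,
\begin{equation}\label{eq:X}
X_i(y)=\sum_{l=0}^{L_i}y_{i,l}\,s_{i,l}(y_{<i})\qquad(i\in[d]),
\end{equation}
and an integer point $y^*$ of norm $O(1)$ with the following properties.
\begin{enumerate}
\item[(i)] Every coefficient of the polynomial $F(X_1(y),\dots,X_d(y))$ has seminorm $O(\eta)$.
\item[(ii)] Let $M_i$ be the matrix with columns $s_{i,l}(y^*_{<i})$. There are an integer $1\le c_i<P$ and a set $A_i\subseteq\ZZ^n$ of at least $P^{n-\rho}$ vectors of norm at most $KP$, such that $c_iA_i\subseteq\{M_i\lambda:\lambda\in\ZZ^{L_i+1},\ |\lambda|<P\}$.
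\item[(iii)] Let $b_i=X_i(y^*)$. For every nonempty $S\subsetneq[d]$ we have $|Z(F_{b,S};KP,K\eta)|\ge P^{n(d-|S|)-\rho}$.
\end{enumerate}
\end{theorem}

We need two lemmas. Let $\cP(m,e)$ be the group of polynomial maps $\ZZ^m\to\ZZ^n$ with integer coefficients and degree less than $e$ in each variable. It is free of rank $ne^m$.

\begin{lemma}\label{lem:sections}
Fix $n,m,e\ge1$ and $D\ge0$. Put $\Omega=[e+D]^m$ and $L=2ne^m$, and let $P$ be large. Let $B(y)$ be a polynomial in $m$ variables, of degree at most $D$ in each, with coefficients in $\operatorname{Hom}(\ZZ^n,G)$. Let $\eta'\ge0$, and define $\beta(y)$ for $y\in\Omega$ by
\[
W_y=\{v\in\ZZ^n:|v|\le P,\ \|B(y)v\|\le\eta'\},\qquad |W_y|=P^{n-\beta(y)} .
\]
Then there are a nonempty set $\cS\subseteq\cP(m,e)$, elements $s_1,\dots,s_L\in\cP(m,e)$ and an integer $1\le c<P$ such that:
\begin{enumerate}
\item[(a)] every $s\in\cS\cup\{s_1,\dots,s_L\}$ has height $O(P)$, and the coefficients of $B(y)s(y)$ have seminorm $O(\eta')$;
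\item[(b)] $\log|\cS|\ge ne^m-\sum_{y\in\Omega}\beta(y)-2$;
\item[(c)] every $s\in\cS$ satisfies $cs=\sum_l\lambda_ls_l$ for some integers $|\lambda_l|<P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the $P^{ne^m}$ maps in $\cP(m,e)$ with coefficients in $\{0,\dots,P-1\}$. Their values on $\Omega$ lie in a box of side $O(P)$. For $y\in\Omega$, choose a maximal set of points $z$ in this box for which the sets $z+W_y$ are disjoint. There are $O(P^{\beta(y)})$ such points, and the sets $z+W_y-W_y$ cover the box. So the box splits into $O(P^{\beta(y)})$ cells, and $\|B(y)(v-v')\|\le4\eta'$ whenever $v,v'$ lie in one cell.

By the pigeonhole principle, $\gg P^{ne^m-\sum\beta(y)}$ of our maps take values in the same cell for every $y\in\Omega$. Subtract one of them from all of them. The resulting maps $s$ satisfy $\|B(y)s(y)\|\le4\eta'$ on $\Omega$.

The polynomial $B(y)s(y)$ has degree less than $e+D$ in each variable. Its values on $\Omega$ are therefore obtained from its coefficients by a fixed nonsingular integer matrix. Let $\Delta$ be the determinant of this matrix. By the adjugate identity, which holds over any abelian group, $\Delta$ times each coefficient is a bounded integer combination of the values. Hence the maps $\Delta s$ satisfy (a). Call their set $\cS_0$.

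Choose a maximal sequence $s_1,\dots,s_u\in\cS_0$ for which the sums $\sum\lambda_ls_l$ with $0\le\lambda_l<P$ are distinct. These sums have height $O(P^2)$, so $u\le L$ for large $P$. Put $s_l=0$ for $u<l\le L$. By maximality, each $s\in\cS_0$ satisfies the relation in (c) for some $1\le c<P$. Take the most popular $c$, and let $\cS$ be the corresponding subset. This loses a factor of at most $P$, which gives (b).
\end{proof}

\begin{lemma}\label{lem:eval}
Let $s$ be uniform on a finite nonempty set $\cS\subseteq\cP(m,e)$. For every integer $E\ge e$,
\[
\avg_{y\in[E]^m}\HH(s(y))\ge e^{-m}\log|\cS| .
\]
\end{lemma}

\begin{proof}
A map in $\cP(m,e)$ is determined by its values on any product of $m$ sets of size $e$. So the sum of $\HH(s(y))$ over such a product is at least $\HH(s)=\log|\cS|$. Now average over all such products in $[E]^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
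\emph{Parameters.} Put $m_0=e_0=1$. For $i=1,\dots,d$, let $D_i=e_1+\dots+e_{i-1}$, and choose an integer $e_i\ge\max(e_{i-1},2/r)$ with
\begin{equation}\label{eq:ratio}
(1+D_i/e_i)^{m_{i-1}}\le2 .
\end{equation}
Put $L_i=2ne_i^{m_{i-1}}$ and $m_i=m_{i-1}+L_i+1$. Thus $m_i$ is the number of variables in $y_0,\dots,y_i$.

\emph{The random construction.} Let $a=(a_1,\dots,a_d)$ be uniform on $Z(F;P,\eta)$. We construct random maps $X_1,\dots,X_d$ of the form \eqref{eq:X}. The map $X_i$ will have height $O(P)$ and degree at most $e_i$ in each variable. After step $i$ the following will hold.
\begin{enumerate}
\item[(A$_i$)] In every outcome, the coefficients of $F(X_1(y),\dots,X_i(y),a_{i+1},\dots,a_d)$ have seminorm $O(\eta)$.
\item[(B$_i$)] For every integer $E\ge e_i$,
\[
\avg_{y\in[E]^{m_i}}\HH\bigl(a,X_1(y),\dots,X_i(y)\bigr)\ge n(d+i)-5^ir .
\]
\end{enumerate}
Both statements hold for $i=0$ by the choice of $a$.

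For step $i$, let $\omega$ denote all random choices made so far, including $a$. Put
\[
B(y_{<i})=F(X_1(y),\dots,X_{i-1}(y),\,\cdot\,,a_{i+1},\dots,a_d).
\]
This polynomial has degree at most $D_i$ in each variable. Let $\Omega=[e_i+D_i]^{m_{i-1}}$. By (A$_{i-1}$) there is a nonrandom $\eta'=O(\eta)$ with $\|B(y)a_i\|\le\eta'$ for all $y\in\Omega$. Apply Lemma~\ref{lem:sections} with $m=m_{i-1}$, $e=e_i$ and $D=D_i$. It gives $\cS_i$, $s_{i,1},\dots,s_{i,L_i}$ and $c_i$, which we take to be functions of $\omega$. Choose $s_{i,0}$ uniformly from $\cS_i$, and define $X_i$ by \eqref{eq:X}. Then (A$_i$) follows from part (a) of the lemma.

To prove (B$_i$) we show that $\cS_i$ is large on average. For $y\in\Omega$, the set $W_y$ contains $a_i$. It is determined by $X_1(y),\dots,X_{i-1}(y)$ and the $a_j$ with $j\ne i$. These are $d+i-2$ vectors of norm $O(P)$. Conditioning on them, we find
\[
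n-\EE\beta(y)=\EE\log|W_y|\ \ge\ \HH\bigl(a,X_1(y),\dots,X_{i-1}(y)\bigr)-n(d+i-2)-o(1).
\]
By (B$_{i-1}$), the average of $\EE\beta(y)$ over $\Omega$ is therefore at most $5^{i-1}r+o(1)$. Part (b) of the lemma, \eqref{eq:ratio} and $e_i\ge2/r$ now give
\begin{equation}\label{eq:size}
e_i^{-m_{i-1}}\,\EE\log|\cS_i|\ \ge\ n-2\cdot5^{i-1}r-r-o(1)\ \ge\ n-4\cdot5^{i-1}r .
\end{equation}

Let $y\in[E]^{m_i}$. Since $y_{i,0}\ne0$, the vectors $X_i(y)$ and $s_{i,0}(y_{<i})$ determine each other once $\omega$ is given. Hence
\[
\HH\bigl(X_i(y)\mid a,X_1(y),\dots,X_{i-1}(y)\bigr)\ge\HH(X_i(y)\mid\omega)=\HH(s_{i,0}(y_{<i})\mid\omega).
\]
By Lemma~\ref{lem:eval} and \eqref{eq:size}, the right side is at least $n-4\cdot5^{i-1}r$ on average over $y$. Adding this to (B$_{i-1}$) proves (B$_i$).

\emph{The base point.} Choose $y^*$ uniformly from $[e_d]^{m_d}$, independently of everything else. Put $b_i=X_i(y^*)$ and $A_i=\{s(y^*_{<i}):s\in\cS_i\}$. Choose the constant $K$ so that, in every outcome, the elements of each $A_i$ have norm at most $KP$ and $b\in Z(F;KP,K\eta)$. Property (i) is (A$_d$). The inclusion in (ii) follows from part (c) of Lemma~\ref{lem:sections}. It remains to prove the two size bounds.

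Lemma~\ref{lem:eval} and \eqref{eq:size} give $\EE\log|A_i|\ge n-5^dr$. The tuple $(b_i)_{i\notin S}$ lies in $Z(F_{b,S};KP,K\eta)$, and this set is determined by $(b_i)_{i\in S}$. Conditioning on $a$, $(b_i)_{i\in S}$ and $y^*$, and using (B$_d$), we get
\[
\EE\log|Z(F_{b,S};KP,K\eta)|\ge\HH(a,b\mid y^*)-n(d+|S|)-o(1)\ge n(d-|S|)-5^dr-o(1).
\]
Thus the $d+2^d-2$ random variables
\[
n-\log|A_i|\qquad\text{and}\qquad n(d-|S|)-\log|Z(F_{b,S};KP,K\eta)|
\]
each have expectation at most $5^dr+o(1)$. Each is at least $-o(1)$ in every outcome. Fix an outcome in which their sum is at most its expectation. Since $d+2^d-2<2^{d+1}$, each of them is then at most $2^{d+1}5^dr=\rho$.
\end{proof}

\section{Many zeros imply small partition rank}\label{sec:rank}

We now extract one Taylor coefficient from Theorem~\ref{thm:param}(i). One of its terms is essentially $F$. All the others come from maps with fewer arguments.

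\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We use induction on $d$. Call a multilinear map $\Phi$ \emph{structured} if $\PR(\Phi;P^C,P^C\eta)\le Cr$ for a constant $C$ depending only on $d$. The constant may grow from line to line. Factors $O(1)$ are at most $P$, so they can be absorbed into $P^C$. We may therefore apply Lemma~\ref{lem:basic} to structured maps any number of times that is bounded in terms of $d$.

Take the data of Theorem~\ref{thm:param}. For nonempty $S\subsetneq[d]$, property (iii) gives
\[
|Z(F_{b,S};KP,K\eta)|\ge(KP)^{n(d-|S|)-2\rho}
\]
for large $P$. So $F_{b,S}$ is structured by the induction hypothesis. For $d=1$ there is no such $S$, and no induction hypothesis is used.

Apply Lemma~\ref{lem:linear} to $A_i$ to obtain $q_i$ and $E_i$. By property (ii), there is an integer matrix $U_i$ of height $O(P^4)$ with
\begin{equation}\label{eq:inverse}
M_iU_i=c_i(q_i\,\mathrm{Id}-E_i).
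\end{equation}
Substitute $y_0=y_0^*$ and $y_i=y_i^*+t_iU_ix_i$, where $x_i\in\ZZ^n$ and $t_1,\dots,t_d$ are new variables. For $J\subseteq[d]$, let $Y_{i,J}(x_J)$ be the coefficient of $\prod_{j\in J}t_j$ in $X_i$. It is multilinear in $x_J$ and has height $O(P^{4d+1})$. By \eqref{eq:X},
\[
Y_{i,J}=0\ \text{ unless }J\subseteq[i],\qquad Y_{i,\emptyset}=b_i,\qquad Y_{i,\{i\}}(x_i)=M_iU_ix_i .
\]
The coefficient of $t_1\cdots t_d$ in $F(X_1,\dots,X_d)$ is the $d$-linear map
\begin{equation}\label{eq:taylor}
\Theta(x)=\sum_{\substack{J_1\sqcup\dots\sqcup J_d=[d]\\ J_i\subseteq[i]}}F\bigl(Y_{1,J_1}(x_{J_1}),\dots,Y_{d,J_d}(x_{J_d})\bigr).
\end{equation}
Property (i) gives $\|\Theta\|\ll P^{4d}\eta$, so $\Theta$ is structured.

Consider a term of \eqref{eq:taylor} for which $S=\{i:J_i=\emptyset\}$ is nonempty. We have $S\ne[d]$, and the term is obtained by substituting the maps $Y_{i,J_i}$ with $i\notin S$ into $F_{b,S}$. It is structured by Lemma~\ref{lem:basic}(iii).

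If no $J_i$ is empty, then all are singletons, and the condition $J_i\subseteq[i]$ forces $J_i=\{i\}$. There are at most $d^d$ terms in all. By Lemma~\ref{lem:basic}(i), the remaining term $F(M_1U_1x_1,\dots,M_dU_dx_d)$ is structured. Write $x_i'=q_ix_i-E_ix_i$. By \eqref{eq:inverse} and Lemma~\ref{lem:basic}(ii), the map $x\mapsto F(x_1',\dots,x_d')$ is structured as well.

Finally,
\[
q_1\cdots q_d\,F(x)-F(x_1',\dots,x_d')=\sum_{i=1}^dF(x_1',\dots,x_{i-1}',E_ix_i,q_{i+1}x_{i+1},\dots,q_dx_d).
\]
By the form of $E_i$, the right side is a sum of at most $2d\rho$ terms $g(x_i)H(x_{[d]\setminus\{i\}})$, where $g$ is an integer linear form of height $O(P^4)$. So $q_1\cdots q_dF$ is structured, and by Lemma~\ref{lem:basic}(ii) so is $F$.
\end{proof}

\section{The inverse theorem for Weyl sums}\label{sec:weyl}

Let $f$ be a real polynomial of degree at most $k$ in $n$ variables. Let $T$ be the symmetric $k$-linear form with $T(x,\dots,x)=k!\,f_k(x)$, and put
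\[
F(x_1,\dots,x_{k-1})=\bigl(T(x_1,\dots,x_{k-1},\mathbf e_j)\bigr)_{j\in[n]}\in(\RR/\ZZ)^n .
\]
We use the standard consequence of Weyl differencing and Davenport's shrinking lemma.

\begin{theorem}[Davenport, Birch; {\cite[Lemmas 2.1--2.4]{Bir}}, see also \cite{Sch85}]\label{thm:birch}
Let $0<\theta\le1$ and $\eps>0$. If $|S_N(f)|\ge N^{n-r}$, then
\[
|Z(F;N^\theta,N^{-k+(k-1)\theta})|\gg N^{\theta n(k-1)-2^{k-1}r-\eps},
\]
where the implied constant depends only on $n,k,\theta,\eps$.
\end{theorem}

Birch states this for real combinations of integer forms, which we take to be all monomials of degree $k$. Terms of lower degree do not affect the differencing estimate.

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
Let $C=C_{k-1}$. Put $\theta=\delta/(C+k)$, $P=\lfloor N^\theta\rfloor$ and $\eta=N^{-k+(k-1)\theta}$. For large $N$, Theorem~\ref{thm:birch} with $\eps=r/2$ gives
\[
|Z(F;P,\eta)|\ge P^{n(k-1)-r'},\qquad r'=2^kr/\theta .
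\]
Apply Theorem~\ref{thm:rank}, and lift the coefficients of the maps $H_j$ to $\RR^n$. We obtain $q'\le P^C$ and $s\le Cr'=2^kC(C+k)\,r/\delta$ such that every coefficient of
\[
q'T(x_1,\dots,x_k)-\sum_{j=1}^s g_j(x_{I_j})\,\bigl\langle H_j(x_{[k-1]\setminus I_j}),x_k\bigr\rangle
\]
is within $P^C\eta\le N^{-k+\delta-\theta}$ of an integer. Now set $x_1=\dots=x_k=x$ and $q=k!\,q'$. The first factor of each product becomes an integer form of degree $|I_j|\in[k-1]$, and we discard the product if this form is zero. Heights and errors grow by a factor of at most $k!$, which is at most $N^\theta$ for large $N$. All the claimed bounds follow.
\end{proof}

The theorem controls the distribution of the values of $f$ at any polynomial scale.

\begin{corollary}
Let $k\ge2$, $r>0$, $0<\delta\le1$, and let $N$ be large in terms of $n,k,r,\delta$. Suppose that the values of $f$ on $\{1,\dots,N\}^n$ have discrepancy at least $N^{-r}$ modulo $1$. Then the conclusion of Theorem~\ref{thm:weyl} holds with the bounds $q\le N^{r+2\delta}$ and $s\le A_k(r/\delta+1)$.
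\end{corollary}

\begin{proof}
By the Erd\H{o}s--Tur\'an inequality, the discrepancy is $\ll M^{-1}+N^{-n}\sum_{m\le M}|S_N(mf)|/m$. Taking $M=\lfloor N^{r+\delta}\rfloor$, we find $m\le M$ with $|S_N(mf)|\ge N^{n-r-\delta}$. Apply Theorem~\ref{thm:weyl} to $mf$.
\end{proof}

Next we show that the number of products cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $k\ge2$ and $m,\ell\ge1$ be integers. Put $n=km$, $\delta=1/(2\ell)$ and $r=m/\ell$. For every large prime $p$ and $N=p^\ell$, there is a form $f$ of degree $k$ with $|S_N(f)|\ge N^{n-r}$ for which every decomposition as in Theorem~\ref{thm:weyl} has $s\ge2^{-k-3}r/\delta$.
\end{theorem}

\begin{proof}
Let $f=T/p$, where $T$ is an integer $k$-linear form in $k$ blocks of $m$ variables. Then $N^{-n}S_N(f)=\bias(T_p)\ge p^{-m}=N^{-r}$. There are $p^{m^k}$ choices of $T$ modulo $p$. We count those that have a decomposition with $s$ products.

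Keep only the monomials that are linear in every block. The products then become at most $2^ks$ products of multilinear forms, each form with at most $m^{k-1}$ coefficients. There are at most $p^{1/2}$ choices for $q$, and $O(p^{1/2})$ choices for each integer coefficient. Reduce the real coefficients modulo $1$ and round them to precision $p^{-3/2}$. This changes the coefficients of the sum by $O(1/p)$ modulo $1$.

Since $N^{-k+\delta}\le1/p$ and $p\nmid q$, these data determine $T$ modulo $p$ up to $O(1)$ choices. If every $T$ is covered and $p$ is large, then $m^k\le\frac12+2^{k+1}sm^{k-1}$. Hence $s\ge2^{-k-2}m=2^{-k-3}r/\delta$.
\end{proof}

\begin{remark}\label{rem:height}
Let $g$ be a linear form whose coefficients are linearly independent over $\QQ$. No nonzero integer functional on forms of degree $k$ annihilates all products $gh$. By Kronecker's theorem these products are dense modulo $1$. Approximating $g$ by a rational form and clearing denominators, we see that every real form is arbitrarily close modulo $1$ to a single product with an integer linear factor. Thus Theorem~\ref{thm:weyl} would be trivial without a bound on the heights.
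\end{remark}

\section{Geometric rank and decompositions of small height}\label{sec:siegel}

To deduce Theorem~\ref{thm:siegel} we need many integer zeros in a small box. We find them modulo a prime.

\begin{lemma}\label{lem:positive}
Let $F$ be a multilinear map on a product of finite abelian groups $V_1,\dots,V_d$. Let $x_i=u_i-u_i'$, where all $u_i,u_i'\in V_i$ are independent and $u_i'$ has the same distribution as $u_i$. Then $\Pr(F(x)=0)$ is at least as large as it is for uniform inputs.
\end{lemma}

\begin{proof}
Fix all arguments but the $i$th. The zeros form a subgroup of $V_i$, say of index $h$. Two independent samples from one distribution lie in the same coset with probability at least $1/h$. So making $x_i$ uniform does not increase the probability. Do this for each $i$ in turn.
\end{proof}

The next lemma is the interpolation argument of \cite{CY24,MZ}. We include it because we need the constant $k-1$ and uniformity in $T$.

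\begin{lemma}\label{lem:upper}
For every integer $n\times\dots\times n$ tensor $T$ of order $k\ge2$ and every prime $p$,
\[
\bias(T_p)\gg_{n,k}p^{-(k-1)\GR(T)} .
\]
\end{lemma}

\begin{proof}
Put $d=k-1$, $r=\GR(T)$ and $F=T(x_1,\dots,x_d,\cdot)$. We may assume that $p$ is large in terms of $n,k$. The equations $F=0$ are homogeneous, so by semicontinuity of fibre dimension their zero set over $\overline{\FF}_p$ has codimension at most $r$. By B\'ezout's inequality it has $O_{n,k}(1)$ components, each of degree $O_{n,k}(1)$. All of them are therefore defined over $\FF_{p^e}$ for some $e=d\ell=O_{n,k}(1)$. By the Lang--Weil bound~\cite{LW}, a uniform input over $\FF_{p^e}$ is a zero with probability $\gg p^{-er}$.

Write $\FF_{p^e}=\FF_p(\alpha)$. Let $u_1,\dots,u_d$ be independent uniform vectors of polynomials over $\FF_p$ of degree less than $\ell$. Each $u_i(\alpha)$ is uniform on a subgroup. So by Lemma~\ref{lem:positive}, $F(u_1(\alpha),\dots,u_d(\alpha))=0$ with probability $\gg p^{-er}$. In that event $F(u_1(t),\dots,u_d(t))$ vanishes identically, because its degree is less than $e$. The values of the $u_i$ at $t=1,\dots,\ell$ are independent and uniform. Hence $\bias(T_p)^\ell\gg p^{-d\ell r}$.
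\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:siegel}]
Keep the notation $d,r,F$. We may assume $T\ne0$, so that $1\le r\le n$. Let $C=C_d$ and $P=\lfloor H^{\eps/C}\rfloor$. Choose a prime $p$ with $n^dHP^d<p\le2n^dHP^d$. On inputs of norm at most $P$, the map $F$ vanishes if and only if it vanishes modulo $p$.

Apply Lemma~\ref{lem:positive} modulo $p$, with $u_i$ uniform on $\{0,\dots,P-1\}^n$. Each value of $u_i-u_i'$ has probability at most $P^{-n}$. Together with Lemma~\ref{lem:upper}, this gives
\[
|Z(F;P,0)|\ge P^{nd}\bias(T_p)\ge P^{nd-r'},\qquad r'=d(C+d+2)\,r/\eps,
\]
for large $H$. Now apply Theorem~\ref{thm:rank} with $G=\ZZ^n$, the maximum norm, and $\eta=0$.
\end{proof}

\section{The limsup of analytic rank}\label{sec:gap}

The upper bound in Theorem~\ref{thm:gap} follows from Lemma~\ref{lem:upper}. For the lower bound we use a truncated skew polynomial ring. Modulo an inert prime it has few zero products, while over $\CC$ its tensor is covered by few coordinates. The construction is modelled on the integrality gap $k/2$ for covers of $k$-partite hypergraphs, which is due to Lov\'asz and was shown to be tight in~\cite{AHK}.

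\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $c$ be a positive even integer and put $e=kc/2$. Let $\mathcal O$ be the ring of integers of a cyclic number field of degree $e$, and let $\sigma$ generate the Galois group. Let $R$ be the ring of sums $\sum_{w=0}^ea_w\Pi^w$ with $a_w\in\mathcal O$, subject to $\Pi a=\sigma(a)\Pi$ and $\Pi^{e+1}=0$. It is a free $\ZZ$-module, so
\[
T(x_1,\dots,x_k)=\Tr\bigl(\text{coefficient of }\Pi^e\text{ in }x_1\cdots x_k\bigr)
\]
is an integer tensor.

By Chebotarev's theorem, infinitely many primes $p$ are inert, so that $\mathcal O/p=\FF_{p^e}$. For such $p$ the trace form on $\mathcal O/p$ is nondegenerate. Hence $T_p(x_1,\dots,x_{k-1},\cdot)=0$ if and only if $x_1\cdots x_{k-1}=0$ in $R/p$. Let $v(x)$ be the lowest power of $\Pi$ that occurs in $x$, with $v(0)=e+1$. Since $\mathcal O/p$ is a field, the product vanishes exactly when $\sum_iv(x_i)\ge e+1$. For $0\le w\le e+1$ we have $\Pr(v(x)\ge w)=p^{-ew}$. Thus $\bias(T_p)=\Theta(p^{-e(e+1)})$ along the inert primes, and
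\[
\limsup_p\AR(T_p)\ge e(e+1).
\]

Over $\CC$, the embeddings of $\mathcal O$ give coordinates $x_i[a,w]$ with $a\in\ZZ/e$ and $0\le w\le e$. In these coordinates
\[
T=\sum_{a\in\ZZ/e}\ \sum_{w_1+\dots+w_k=e}\ \prod_{i=1}^kx_i[a+w_1+\dots+w_{i-1},\,w_i].
\]
Mark the variable $x_i[a,w]$ if some multiple $z$ of $e$ satisfies
\[
(i-1)c-a<z\le ic-a-w .
\]
This condition depends only on $a$ modulo $e$. For given $i$ and $w$ it holds for at most $\max(c-w,0)$ residues $a$. So at most $kc(c+1)/2=e(c+1)$ variables are marked.

Every monomial of $T$ contains a marked variable. To see this, represent $a$ by an integer and put $z_i=(i-1)c-(a+w_1+\dots+w_{i-1})$ for $1\le i\le k+1$. Then $z_{k+1}=z_1+kc-e=z_1+e$. Let $z$ be the multiple of $e$ in $(z_1,z_{k+1}]$. For the least $i$ with $z_{i+1}\ge z$ we have $z_i<z\le z_{i+1}$, so the $i$th factor is marked.

It follows that $T$ has partition rank at most $e(c+1)$ over $\CC$. Geometric rank is at most partition rank~\cite{KMZ}, so $\GR(T)\le e(c+1)$. The ratio in the theorem is therefore at least
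\[
\frac{e+1}{c+1}=\frac{kc/2+1}{c+1},
\]
which tends to $k/2$ as $c\to\infty$.
\end{proof}

\section{Open problems}

\begin{itemize}
\item Our threshold $N_0$ grows very quickly with $n$. Does Theorem~\ref{thm:weyl} hold as soon as $N^\delta$ exceeds a fixed power of $n$, say for $r\ge\delta$?
\item Schmidt~\cite{Sch80} proved that real forms of odd degree in sufficiently many variables are simultaneously small at some nonzero integer point. Can Theorem~\ref{thm:weyl} be used to make the number of variables polynomial in the number of forms?
\item What is the exact supremum in Theorem~\ref{thm:gap}? For $k=3$ we know only that it lies between $3/2$ and $2$.
\end{itemize}

\end{document}
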